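# Convergence of Scheduled Grow-and-Prune Methods by One Descent Step per Round

Claude

*Autonomous unpublished manuscript*

## Abstract

Scheduled grow-and-prune (GaP) training produces a sparse network by making one group of layers dense at a time. Ma et al. (2022) showed that its cyclic form approaches stationarity at rate $O(1/\sqrt Q)$ in $Q$ rounds, up to an error caused by the masks. Their proof passes through four descent lemmas and nested sums over partitions and iterations. In this paper, we give a short proof from first principles. We stack the updates of all partitions into full-length vectors, after which a round behaves in expectation like one biased gradient step. A single application of the descent inequality then gives the theorem, with the same learning rate, smaller constants, and no bounded-gradient assumption. For example, the coefficient of the mask error falls from $10L^2T$ to $6L^2$, where $T$ is the number of iterations per partition. The proof also covers the parallel form of the same iteration.

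## 1 Introduction

Pruning lowers the cost of running a neural network, but a weight that is removed early may be needed later. The GaP method of Ma et al. (2022) therefore revisits every weight on a fixed schedule. It splits the model into $\kappa$ partitions, and in each round every partition is made dense, trained for $T$ iterations, and pruned again. The analysis must deal with gradients that are partial, noisy, and evaluated at masked weights that move during the round.

The original proof uses **descent per iteration**. It bounds the change in the loss over one iteration, then over one partition, and then over one round. This controls partial gradients at $\kappa T$ different points, whereas the theorem concerns the full gradient at one point. A fourth lemma, the longest, converts the former into the latter. The mask error is estimated both in the descent and in the conversion.

We use **descent per round**, a viewpoint familiar from incremental gradient methods (Bertsekas & Tsitsiklis, 2000). The $t$-th updates of the $\kappa$ partitions occupy disjoint coordinates, so together they form one vector of full length. We compare this vector directly with the full gradient at the start of the round, and no conversion is needed.

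Our contributions are the following.

- We prove the convergence theorem of Ma et al. (2022) from one distance bound and one descent inequality. The loss at the intermediate iterates never appears.
- Every constant in their bound improves, and the factor $T$ disappears from the mask error.
- The proof ignores the order of the partitions, so it also applies when they are trained in parallel.
- We show that global smoothness, which both proofs use, cannot be weakened to partition-wise smoothness.

## 2 Methodology

We recall the iteration analyzed by Ma et al. (2022, Algorithm 3). The loss is $F(\Theta)=\mathbb E_{x\sim D}f(x;\Theta)$ for $\Theta\in\mathbb R^d$. The coordinates are split into partitions $S_1,\dots,S_\kappa$. The matrix $U_i$ consists of the columns of the identity indexed by $S_i$, and $\nabla_i=U_i^\top\nabla$.

Round $q$ starts from weights $\Theta_q$. Partition $i$ is trained by

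$$
\Theta^{(i)}_{q,t+1}=\Theta^{(i)}_{q,t}-\gamma\,U_i\nabla_i f\big(x^{(i)}_{q,t};\,\Theta^{(i)}_{q,t}\odot m^{(i)}_q\big),\qquad t=0,\dots,T-1. \tag{1}
$$

Here $x^{(i)}_{q,t}$ is a fresh sample and $\odot$ is the entrywise product. The mask $m^{(i)}_q\in\{0,1\}^d$ is chosen before these $T$ iterations and equals one on $S_i$. Outside $S_i$, it may come from magnitude pruning or any other rule.

### 2.1 Cyclic GaP

In cyclic GaP (*C*-GaP), each partition continues from where the previous one stopped:

$$
\Theta^{(1)}_{q,0}=\Theta_q,\qquad \Theta^{(i+1)}_{q,0}=\Theta^{(i)}_{q,T},\qquad \Theta_{q+1}=\Theta^{(\kappa)}_{q,T}.
$$

### 2.2 Parallel GaP

In the parallel form of (1), all partitions start from the same weights and are merged afterwards:

$$
\Theta^{(i)}_{q,0}=\Theta_q,\qquad \Theta_{q+1}=\sum_{i=1}^\kappa U_iU_i^\top\Theta^{(i)}_{q,T}.
$$

## 3 Theoretical Justification

Write $m_q=m_q^{(1)}$ for the first mask of round $q$, and let $\Delta=\mathbb E F(\Theta_1)-\inf F$. Appendix A gives the formal assumptions and the proof of the following result.

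**Proposition 1 (GaP convergence).** *Let $F$ be $L$-smooth and bounded below. Let the stochastic gradient of each partition be unbiased with variance at most $\sigma^2$, and let each mask have relative error at most $\delta$. For any $\kappa,T,Q\ge1$, C-GaP with $\gamma=1/(4\kappa LT\sqrt Q)$ satisfies*

$$
\frac1Q\sum_{q=1}^Q\mathbb E\|\nabla F(\Theta_q\odot m_q)\|^2\le\frac{16\kappa L\Delta+\frac34\sigma^2}{\sqrt Q}+\frac{6L^2\delta^2}{Q}\sum_{q=1}^Q\sum_{i=1}^\kappa\mathbb E\|\Theta^{(i)}_{q,0}\|^2. \tag{2}
$$

*The same bound holds for the parallel iteration of Section 2.2.*

Three remarks relate this to the original result.

**Remark 1.** Theorem 1 of Ma et al. (2022) is (2) with the numerators replaced by $96\kappa L\,\mathbb EF(\Theta_1)+\sigma^2$ and $10L^2T\delta^2$. It takes the loss to be nonnegative, as is implicit in its telescoping step. Then $\Delta\le\mathbb EF(\Theta_1)$, so (2) implies that theorem term by term.

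**Remark 2.** Their Proposition 1 is the $O(\cdot)$ form of the same bound, written with the weights $\Theta^{(i)}_{q,T}$ after training. In *C*-GaP, shifting the index gives

$$
\sum_{q,i}\|\Theta^{(i)}_{q,0}\|^2\le\|\Theta_1\|^2+\sum_{q,i}\|\Theta^{(i)}_{q,T}\|^2.
$$

The extra term contributes $O(1/Q)$ to (2). It is absorbed by their term $G/\sqrt Q$, in which $G$ depends on the initial weights. Hence that form follows as well.

**Remark 3.** Their Assumption 1 displays both a partition-wise and a global Lipschitz inequality with the same constant $L$, and their proof uses the global one. They present it as a consequence of the partition-wise one, but it has to be assumed. Appendix B shows that the theorem is false without it.

## 4 Related Works

**Training with masks**: The closest work is Ma et al. (2022), whose proof is the only earlier one of this theorem that we know. We keep their notation and their observation that the mask error is constant while one partition is trained. A relative mask error appears earlier in Lin et al. (2020), and Huang et al. (2022) state a similar rate for another sparse training method. Zhou et al. (2022) analyze pruned models trained in parallel, assuming bounded gradients. Mohtashami et al. (2022) allow general masks, but their bound on the full gradient depends on the ratio between the full and masked gradient norms. Our proof needs neither kind of control.

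**Block coordinate methods**: Beck & Tetruashvili (2013) and Cai et al. (2023) prove descent block by block and then relate the partial gradients to the full one. Tran & Vicente (2026) follow this order with several stochastic steps per block and no masks. They bound the movement within a round by assuming bounded stochastic gradients. Several local steps per block, and the stacking of block gradients taken at different points, also occur in federated block coordinate descent (Liu et al., 2019). Here we stack the steps before proving any descent, which removes the conversion stage.

**Shuffled and biased gradients**: Treating a whole pass as one inexact step is standard for incremental and shuffling methods (Bertsekas & Tsitsiklis, 2000; Mishchenko et al., 2020; Nguyen et al., 2021). Expanding an inner product into three squares and keeping the negative ones is standard for local and biased SGD (Yu et al., 2019; Ajalloeian & Stich, 2020). The final telescoping follows Ghadimi & Lan (2013). We claim none of these devices as new, and we invoke no result from these papers. Our contribution is the reduction of a GaP round to this elementary calculation.

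## 5 Limitations

Like the original theorem, Proposition 1 concerns iteration (1). There, masked weights keep their stored values and only the dense partition is updated. Practical GaP also trains the unmasked weights of the other partitions. Ma et al. (2022) left the analysis of parallel GaP open, and we settle it only within this same idealization. For $\delta>0$, the bound is informative only when the weight norms stay controlled.

## 6 Conclusions

The convergence of GaP rests on the fact that every coordinate receives $T$ updates per round. Once these updates are stacked, the round can be analyzed as one biased gradient step. This shortens the proof, improves the bound, and treats the cyclic and parallel schedules together.

## Appendix A: Proof of Proposition 1

### A.1 Notation

Fix a round $q$. We write:

- $\eta=\gamma T$ for the effective learning rate of the round;
- $a=\nabla F(\Theta_q)$ for the gradient at its start;
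- $y^{(i)}_t=\Theta^{(i)}_{q,t}\odot m^{(i)}_q$ for the points where gradients are evaluated;
- $M_q=\delta^2\sum_{i=1}^\kappa\mathbb E\|\Theta^{(i)}_{q,0}\|^2$ for the bound on its total mask error.

### A.2 Algorithm reformulation

Stack the $t$-th gradients of all partitions:

$$
g_t=\sum_{i=1}^\kappa U_i\nabla_i f\big(x^{(i)}_{q,t};y^{(i)}_t\big),\qquad v_t=\sum_{i=1}^\kappa U_i\nabla_iF\big(y^{(i)}_t\big).
$$

Under either schedule,

$$
\Theta_{q+1}=\Theta_q-\gamma\sum_{t=0}^{T-1}g_t. \tag{3}
$$

Let $\tau$ be uniform on $\{0,\dots,T-1\}$ and independent of the algorithm, and put $g=g_\tau$ and $v=v_\tau$. Expectations involving $\tau$ thus include an average over $t$.

### A.3 Assumptions

**Assumption 1 (Smoothness).** $F$ is bounded below, and $\|\nabla F(\Theta)-\nabla F(\Phi)\|\le L\|\Theta-\Phi\|$ for all $\Theta,\Phi$.

Integrating along a segment gives the usual descent inequality $F(\Theta+h)\le F(\Theta)+\langle\nabla F(\Theta),h\rangle+\frac L2\|h\|^2$.

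**Assumption 2 (Gradient noise).** Each sample $x$ is independent of everything generated before it. For all $i$ and $\Theta$,

$$
\mathbb E\nabla_if(x;\Theta)=\nabla_iF(\Theta),\qquad \mathbb E\|\nabla_if(x;\Theta)-\nabla_iF(\Theta)\|^2\le\sigma^2.
$$

**Assumption 3 (Mask error).** For all $q$ and $i$, $\;\|\Theta^{(i)}_{q,0}\odot m^{(i)}_q-\Theta^{(i)}_{q,0}\|\le\delta\|\Theta^{(i)}_{q,0}\|$.

### A.4 Convergence analysis

We bound the noise and the bias of $g$ as an estimate of $a$, and then take one descent step.

**Theorem 1 (General learning rate).** *Under Assumptions 1–3, if $0<\eta\le1/(4\kappa L)$, both schedules satisfy*

$$
\frac1Q\sum_{q=1}^Q\mathbb E\|\nabla F(\Theta_q\odot m_q)\|^2\le\frac{4\Delta}{\eta Q}+3\kappa L\eta\sigma^2+\frac{6L^2}{Q}\sum_{q=1}^QM_q.
$$

Proposition 1 is the case $\eta=1/(4\kappa L\sqrt Q)$.

*Proof.* By conditioning, we may take $\Theta_1$ to be deterministic. Since $\nabla F$ grows at most linearly, all iterates then have finite second moments by induction, so the expectations below are finite.

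*Noise.* Apply Assumption 2 to each partition of each $g_t$, conditioning on the history before its own sample. That history determines $a$ and $y^{(i)}_t$. Summing over partitions and averaging over $t$ gives

$$
\mathbb E\langle a,g\rangle=\mathbb E\langle a,v\rangle,\qquad \mathbb E\|g\|^2\le\mathbb E\|v\|^2+\kappa\sigma^2. \tag{4}
$$

*Bias.* Let $W$ be $\Theta_{q+1}$ or any iterate $\Theta^{(i)}_{q,t}$ of the round. Then $W$ is the right side of (3) with the updates not yet applied to it replaced by zero. Zeroing coordinates of $g_t$ cannot increase its norm, so

$$
\mathbb E\|W-\Theta_q\|^2\le\mathbb E\Big(\gamma\sum_{t=0}^{T-1}\|g_t\|\Big)^2\le\eta^2\,\mathbb E\|g\|^2. \tag{5}
$$

Masked coordinates do not move while partition $i$ is trained. Hence $\|y^{(i)}_t-\Theta^{(i)}_{q,t}\|\le\delta\|\Theta^{(i)}_{q,0}\|$ for every $t$. Partition $i$ of $v-a$ is $\nabla_iF(y^{(i)}_\tau)-\nabla_iF(\Theta_q)$, so Assumption 1 and (5) give

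$$
\mathbb E\|v-a\|^2\le L^2\sum_{i=1}^\kappa\mathbb E\|y^{(i)}_\tau-\Theta_q\|^2\le2L^2M_q+2\kappa L^2\eta^2\,\mathbb E\|g\|^2. \tag{6}
$$

*Descent.* Apply the descent inequality to (3), using (4) for the linear term and (5) for the quadratic term:

$$
\begin{aligned}
\tfrac2\eta\,\mathbb E[F(\Theta_{q+1})-F(\Theta_q)]
&\le-2\,\mathbb E\langle a,v\rangle+L\eta\,\mathbb E\|g\|^2\\
&=-\mathbb E\|a\|^2-\mathbb E\|v\|^2+\mathbb E\|v-a\|^2+L\eta\,\mathbb E\|g\|^2\\
&\le-\mathbb E\|a\|^2-\mathbb E\|v\|^2+2L^2M_q+\tfrac32L\eta\,\mathbb E\|g\|^2\\
&\le-\mathbb E\|a\|^2+2L^2M_q+\tfrac32\kappa L\eta\sigma^2.
\end{aligned}
$$

The third line uses (6) and $2\kappa L\eta\le\frac12$. The fourth uses (4) and $\frac32L\eta\le1$.

Finally, $\|\nabla F(\Theta_q\odot m_q)-a\|\le L\delta\|\Theta_q\|$ and $\Theta_q=\Theta^{(1)}_{q,0}$, so

$$
\begin{aligned}
\mathbb E\|\nabla F(\Theta_q\odot m_q)\|^2&\le2\,\mathbb E\|a\|^2+2L^2M_q\\
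&\le\tfrac4\eta\,\mathbb E[F(\Theta_q)-F(\Theta_{q+1})]+3\kappa L\eta\sigma^2+6L^2M_q.
\end{aligned}
$$

Average over $q$. The loss differences telescope to at most $\Delta$. ∎

The mask on the left side enters only in the last step. It may therefore be replaced by any mask with relative error at most $\delta$ at $\Theta_q$.

## Appendix B: Partition-wise Smoothness Alone Is Insufficient

This example supports Remark 3 and plays no part in the proof above. It adapts the classical function $uw\log(u^2+w^2)$, whose pure second derivatives are bounded although its mixed derivative is not. See de Leeuw & Mirkil (1964) for the general phenomenon.

Partition-wise $L$-smoothness means that $\|\nabla_iF(\Theta+U_ih)-\nabla_iF(\Theta)\|\le L\|h\|$ for all $i$, $\Theta$ and $h$. Take $\Theta=(z_1,u,z_2,w)$ with partitions $(z_1,u)$ and $(z_2,w)$.

Given $B>0$, choose a smooth, compactly supported $\psi:\mathbb R\to\mathbb R$ with $\psi(\log2)=B$ and $|\psi'|,|\psi''|\le1$. A sufficiently wide bump function has these properties. Use exact gradients, with

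$$
f=F=C+uw\,\psi(\log\rho),\qquad\rho=1+u^2+w^2,
$$

where $C$ is large enough that $F\ge0$. With $\lambda=u^2/\rho\in[0,1]$,

$$
|\partial_u^2F|=\frac{|uw|}{\rho}\,\big|(6-4\lambda)\psi'(\log\rho)+4\lambda\psi''(\log\rho)\big|\le3.
$$

By symmetry $|\partial_w^2F|\le3$, so $F$ is partition-wise $3$-smooth for every $B$.

Start at $\Theta_1=(2,1,2,1)$ and prune the smaller entry of the inactive partition. The masks are $(1,1,1,0)$ and $(1,0,1,1)$, so $\delta^2=1/10$. Since $\nabla_1F=0$ when $w=0$ and $\nabla_2F=0$ when $u=0$, the weights never move. Yet $\|\nabla F(\Theta_q\odot m_q)\|^2=B^2$ in every round.

With $L=3$, the bound of Ma et al. (2022) tends to $180T$ as $Q\to\infty$, so it fails when $B^2>180T$. Since $B$ is arbitrary, no other coefficient depending only on $L$, $\kappa$ and $T$ repairs it.
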